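# Regularization by activation: Analytic deep priors beyond convex regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic deep prior solves an inverse problem from a single measurement by gradient descent on the operator $B$ inside a Tikhonov functional. We analyze this training for non-smooth convex penalties, that is, for non-linear activation functions, with $B=DA$ and $D$ trainable. For every such penalty, each step decreases a Bregman-type error until a computable stopping rule applies. Our main result is that for every bounded, possibly non-convex, set of solutions there is one convex penalty, independent of the noise level $\delta$, for which training attains the conditional stability rate of that set up to a logarithmic factor. This takes $O(|\log\delta|)$ steps and holds at every solution and in every continuous seminorm at once. For the integration operator and step functions, the trained network beats Tikhonov regularization with every convex penalty and every parameter choice by a power of $\delta$.

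## 1 Introduction

Deep image priors [15] solve an equation $Ax\approx y^\delta$ by fitting a network to the one measurement at hand. Dittmer, Kluth, Maass and Otero Baguer [8] made this accessible to regularization theory by taking an unrolled proximal gradient method as the network. At infinite depth, training becomes the problem
$$
\min_B\ \tfrac12\|Ax(B)-y^\delta\|^2,\qquad x(B)\in\arg\min_x J_B(x),\qquad J_B(x)=\tfrac12\|Bx-y^\delta\|^2+\alpha R(x).\tag{1.1}
$$
This is the *analytic deep prior*. The operator $B$ contains the weights, and the proximal mapping of the convex penalty $R$ is the activation function. Gradient descent starts at $B=A$, hence at the Tikhonov solution.

In the experiments of [8], training improves on Tikhonov regularization. This is proved there only if $R$ is quadratic, so that the activation is linear, and the solution is a singular function of $A$. Two questions remain. Which prior knowledge can such an architecture express? And can training achieve anything that a well-chosen convex penalty cannot?

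Our answer starts from the restriction to singular functions. For a non-quadratic penalty they can form a large set, and one can choose $R$ so that *every* element of a prescribed non-convex prior is a singular function. The difficulty then lies in the training. The loss is neither convex nor differentiable, and arbitrarily small noise can change the Jacobian of the network completely. We overcome this with a Lyapunov function taken from the inner problem, which works for all generalized Jacobians at once.

The paper is organized as follows. Section 2 discusses related work. Section 3 fixes the architecture and gives two interpretations that hold for all convex penalties. Section 4 contains the main results: convergence at non-linear singular functions (Theorem 4.1), optimality for arbitrary priors (Theorem 4.2), and superiority over convex Tikhonov regularization (Theorem 4.3). The proofs are in Appendix II.

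## 2 Deep priors and related research

### 2.1 The analytic deep prior

Arndt [1, Theorem 3.3] showed that the global minimizers of (1.1) minimize the residual among all $x$ having a subgradient $\xi\in\partial R(x)$ with $4\alpha\langle\xi,x\rangle\le\|y^\delta\|^2$. For homogeneous penalties this is convex Ivanov regularization. He observed numerically that an early iterate can beat the best Tikhonov solution, and he modelled early stopping by a penalty on $B-A$. Salehi, Bubba and Korolev [13] study an inexact descent method for that model. Recovery guarantees for gradient training of untrained networks, such as [3, 12], concern wide networks that stay close to their linearization.

### 2.2 Convex penalties and non-convex priors

Non-linear singular functions were introduced by Benning and Burger [2]. For exact data and special noise, they showed that Tikhonov regularization recovers them up to a loss of contrast, which the inverse scale space method removes. They also noted that unit vectors are singular functions of the $\ell^1$-norm if the columns of $A$ are normalized. Our penalty extends this observation. It is a squared atomic norm [5, 14] whose atoms are normalized in the data space. It acts by penalizing the variance of a mixture of atoms, an idea known from $Q$-aggregation [7].

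The optimality gap that we use as an error measure appears in regularization theory [11] and as a supervised loss [10]. Lower bounds for all convex penalties are known for regression with random designs [4, 16], where they give constant gaps in proportional asymptotics. The gap in Theorem 4.3 is a power of the noise level, for a fixed operator. Its proof adapts a covering idea of Dudley [9].

## 3 Architecture and interpretations

Let $X,Y$ be real Hilbert spaces, $A\in\mathcal L(X,Y)$, $\|y^\delta-Ax^\dagger\|\le\delta$ and $y^\delta\ne0$. Unless stated otherwise, $R:X\to[0,\infty]$ is proper, convex, lower semicontinuous and coercive. We write $ab^*$ for the map $x\mapsto\langle b,x\rangle a$. For $\xi\in\partial R(x)$, the Bregman distance is
$$
\mathrm{Br}_\xi(x',x)=R(x')-R(x)-\langle\xi,x'-x\rangle .
$$
We call $R$ *two-homogeneous* if $R(tx)=t^2R(x)$ for all $t>0$.

### 3.1 The size of the weights

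A short computation, which refines [1, Lemma 3.1], indicates that a convex penalty can carry a non-convex prior.

**Proposition 3.1.** *Let $x\in X$. The infimum of the Hilbert–Schmidt norms of all $B$ for which $x$ minimizes $J_B$ equals*
$$
\inf\Big\{\frac{2\alpha\|\xi\|}{\|y^\delta\|+\sqrt{\|y^\delta\|^2-4\alpha\langle\xi,x\rangle}}\ :\ \xi\in\partial R(x),\ 4\alpha\langle\xi,x\rangle\le\|y^\delta\|^2\Big\}.
$$

For the $\ell^1$-norm, $\min\|\xi\|^2$ is the number of non-zero entries of $x$. For the nuclear norm it is the rank. In both cases the denominator lies between $\|y^\delta\|$ and $2\|y^\delta\|$. Weight decay in (1.1) therefore undoes the convex relaxation, if the outer problem may select among the minimizers of $J_B$.

This concerns global minimizers. The rest of the paper is about what plain gradient descent finds.

### 3.2 The network and its training

We parametrize $B=DA$ with an invertible $D\in\mathcal L(Y)$. Diagonal $D$ give operators with the singular functions of $A$, as in [8]. For $A=I$ we obtain the unrestricted training of [8].

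Put $Q(u)=\min\{R(x):Ax=u\}$ and $T_D=(D^*D+\alpha\partial Q)^{-1}$. All minimizers $x$ of $J_{DA}$ have the same image $u=Ax$, and
$$
u=T_D(D^*y^\delta),\qquad r:=y^\delta-Du,\qquad p:=D^*r/\alpha\in\partial Q(u),\qquad A^*p\in\partial R(x).\tag{3.1}
$$
The loss is $F(D)=\frac12\|u-y^\delta\|^2$.

**Definition 3.1.** A self-adjoint $M\in\mathcal L(Y)$ is an *admissible Jacobian* at $D$ if $0\le M\le(D^*D)^{-1}$ and, in case $R$ is two-homogeneous, $MD^*y^\delta=u$. The associated gradient is
$$
G=rw^*-(Dw)u^*,\qquad w=M(u-y^\delta).\tag{3.2}
$$
*Training* with learning rate $\eta$ is the iteration
$$
D_0=I,\qquad D_{n+1}=D_n-\eta\|y^\delta\|^{-2}G_n,\tag{3.3}
$$
with any admissible Jacobian in each step. Its output $x_n$ is any minimizer of $J_{D_nA}$. *Scalar training* uses $D_n=\beta_nI$ with $\beta_0=1$ and $\beta_{n+1}=\beta_n-\eta\|y^\delta\|^{-2}\operatorname{tr}G_n$.

The next lemma shows that this covers gradient descent on $F$.

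**Lemma 3.1.** *An admissible Jacobian always exists. If $T_D$ is Gâteaux differentiable at $D^*y^\delta$, its derivative is admissible and (3.2) is the Hilbert–Schmidt gradient of $F$. If $\dim Y<\infty$, every Clarke subgradient of $F$ has the form (3.2).*

### 3.3 Training decreases the error

Let $R(x^\dagger)<\infty$. The optimality gap of the true solution in the learned functional is
$$
\Psi(D)=J_{DA}(x^\dagger)-\min J_{DA}=\tfrac12\|DA(x-x^\dagger)\|^2+\alpha\,\mathrm{Br}_{A^*p}(x^\dagger,x).
$$
Training decreases this error, although it has no access to $x^\dagger$.

**Theorem 3.1.** *There are absolute constants $\tau,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and*
$$
\kappa_n=\|D_n-I\|+\|Ax_n-y^\delta\|/\|y^\delta\|.
$$
*Let $n_*$ be the first index with $\kappa_n>\frac14$ or $\|w_n\|\le\tau(\delta+\kappa_n\|Ax_n-y^\delta\|)$. Then*
$$
\Psi(D_{n+1})\le\Psi(D_n)-\tfrac\eta4\|w_n\|^2\qquad(n<n_*).
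$$
*In particular, $n_*$ is finite if $\delta>0$.*

**Remark 3.1.** Every bound on the Tikhonov gap $\Psi(I)$ passes to the trained network. An example is $\Psi(I)\le\frac12(\delta+\alpha\|p^\dagger\|)^2$ under the source condition $A^*p^\dagger\in\partial R(x^\dagger)$. The improvement is strict as soon as one step is taken.

## 4 Trained deep priors and Tikhonov functionals

Theorem 3.1 does not say how much is gained. We now show that the gain can be a power of $\delta$, and that the resulting rate is essentially the best possible.

### 4.1 Non-linear singular functions

**Definition 4.1** (cf. [2]). An element $s\in X$ with $\|As\|=1$ is a *singular function* with singular value $\sigma>0$ if $A^*As\in\sigma^2\partial R(s)$.

For $R=\frac12\|\cdot\|^2$ this is the usual notion up to normalization. That case is treated in [8], with noise parallel to $As$, and the threshold $\sigma=2\sqrt\alpha$ already appears there. We allow arbitrary noise and assume no smoothness of $R$.

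**Theorem 4.1.** *Let $R$ be two-homogeneous and $x^\dagger=\rho s$, where $\rho>0$ and $s$ is a singular function with $\sigma>2\sqrt\alpha$. Let $0<\eta\le\frac1{25}$. There are $q\in(0,1)$ and $c,C>0$, depending only on $\alpha/\sigma^2$ and $\eta$, such that training is well defined as long as $(n+1)^3\delta\le c\rho$. For these $n$,*
$$
\sigma^2\,\mathrm{Br}_{\xi^\dagger}(x_n,x^\dagger)\le C\rho^2\varepsilon_n^2,\qquad \varepsilon_n=q^n+(n+1)^{3/2}\frac\delta\rho,
$$
*where $\xi^\dagger=\sigma^{-2}A^*Ax^\dagger$. For scalar training and $\delta\le c\rho$, the same bound holds for all $n$ with $\varepsilon_n=q^n+\delta/\rho$.*

Thus $\alpha$ stays fixed, the bias decays geometrically, and the noise term grows only polynomially. We stop at
$$
n(\delta)=\big\lceil\log(\|y^\delta\|/\delta)/\log(1/q)\big\rceil.\tag{4.1}
$$
The Bregman distance is then $O(\delta^2|\log\delta|^3)$. For scalar training it is $O(\delta^2)$ for all $n\ge n(\delta)$.

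### 4.2 An activation function for every prior

Let $\Sigma\subset X$ be any non-empty bounded set with $\|As\|=1$ for all $s\in\Sigma$. The prior knowledge is that $x^\dagger$ is a positive multiple of an element of $\Sigma$. With the closed convex hull $K$ of $\Sigma$, define
$$
\gamma(x)=\min\{t\ge0:x\in tK\},\qquad R_\Sigma=\tfrac12\gamma^2,\tag{4.2}
$$
where $\min\emptyset=\infty$.

Let $\|\cdot\|_\circ$ be a continuous seminorm on $X$. A *stability modulus at $s\in\Sigma$* is a non-decreasing function $\omega$ such that $\omega(t)/t^2$ is non-increasing and
$$
\|s'-s\|_\circ\le\omega(\|As'-As\|)\qquad\text{for all }s'\in\Sigma.
$$
Every concave conditional stability estimate, Hölder or logarithmic, is of this kind.

**Theorem 4.2.** *Fix $0<\alpha<\frac14$ and $0<\eta\le\frac1{25}$, and let $R=R_\Sigma$. Then every $s\in\Sigma$ is a singular function with $\sigma=1$. Let $x^\dagger=\rho s$, and let $n$ and $\varepsilon_n$ be as in Theorem 4.1. For every continuous seminorm and every stability modulus $\omega$ at $s$,*
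$$
\|x_n-x^\dagger\|_\circ\le C\rho\,\big(\omega(\varepsilon_n)+\|s\|_\circ\,\varepsilon_n\big).
$$
*The constants $q,c,C$ depend only on $\alpha$ and $\eta$.*

**Remark 4.1.** If $\|As'-As\|\le\delta/\rho$, no method can distinguish $\rho s$ from $\rho s'$, nor from $(\rho+\delta)s$. Hence, whenever $\omega$ is comparable to the exact modulus of continuity at $s$, scalar training is order optimal. Full training stopped by (4.1) is order optimal up to a power of $|\log\delta|$. Neither the penalty nor the stopping rule depends on $s$, $\omega$ or the seminorm. The operator need not be injective, so the theorem includes the completion of null space components discussed in [8, Section 3.4].

**Remark 4.2.** One additional neuron covers an arbitrary bounded prior $S\subset X$. Scale it so that $\|Ax\|\le\frac12$ on $S$, and apply Theorem 4.2 to the operator $A\oplus1$ on $X\oplus\mathbb R$ with
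$$
\Sigma=\big\{\big(x,\sqrt{1-\|Ax\|^2}\big):x\in S\big\}\qquad\text{and data}\qquad\big(y^\delta,\sqrt{1-\|y^\delta\|^2}\big).
$$
For $\delta\le\frac15$ the new noise level is at most $2\delta$. Distances in the data space do not decrease, so every stability modulus of $S$ is one of $\Sigma$, for the seminorm that ignores the new coordinate.

**Remark 4.3.** For $R_\Sigma$, the weight $\beta_*=\frac12+\sqrt{1/4-\alpha}$ that training approaches is explicit. The fixed choice $B=\beta_*A$, which gives a rescaled Tikhonov solution, is therefore order optimal as well. Theorem 4.1 says that unsupervised descent over *all* entries of $D$ finds an almost equally good operator. This does not follow from minimality of the loss, as Remark 4.4 shows.

### 4.3 Example: the integration operator

Let $X=Y=L^2(0,1)$ and $(Ax)(t)=\int_0^tx$, the test problem of [8]. For $m\in\mathbb N$ put $\ell=1/(2m+1)$ and consider the step functions
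$$
x_a=\sum_{i=1}^m\mathbf 1_{[a_i,1]},\qquad a\in\mathcal T_m=\prod_{i=1}^m[(2i-1)\ell,2i\ell].
$$
We measure errors in $L^1$, which reflects how well the jumps are located. Let $\Sigma=\{x_a/\|Ax_a\|:a\in\mathcal T_m\}$. For $m=1$, $\gamma$ is the total variation with weight $\sqrt{(1-t)^3/3}$, restricted to positive mixtures of these steps.

**Theorem 4.3.** *There are $c_m,C_m>0$ such that the following holds for all sufficiently small $\delta$. Errors are $L^1$-errors, in the worst case over $a\in\mathcal T_m$ and $\|y^\delta-Ax_a\|\le\delta$.*

1. *With $R=R_\Sigma$ and fixed $\alpha,\eta$ as in Theorem 4.2, training stopped by (4.1) has error at most $C_m\delta|\log\delta|^{3/2}$. Scalar training has error at most $C_m\delta$.*
2. *For every proper convex $R$ and every $\alpha>0$, both of which may depend on $\delta$, Tikhonov regularization has error at least $c_m\delta^{2/3}$.*
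3. *If the parameter may also depend on $y^\delta$ and on the true solution, Tikhonov and Ivanov regularization still have error at least $c_m\delta^{\frac23+\frac8{3m+6}}$.*

The last exponent is below $1$ for $m\ge7$ and tends to $\frac23$ as $m\to\infty$.

**Remark 4.4.** By Arndt's theorem, the global minimizers of (1.1) with $R=R_\Sigma$ are Ivanov solutions. For $m\ge7$, both the starting point of training and the global minimizers of (1.1) thus miss the optimal rate by a power of $\delta$, whatever $\alpha$ is. The stopped iterate attains it up to a logarithm. This gives a rigorous counterpart to the observation in [1, Figure 1].

## 5 Summary and conclusion

With non-linear activation functions, regularization by architecture can express every bounded prior. Gradient descent on a single measurement then reaches the stability limit of that prior, up to a logarithm, in logarithmically many steps. For numerical differentiation of step functions, no convex penalty in the standard Tikhonov functional does so.

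The results have limits. We train $D$ in $B=DA$, and we do not treat descent on an unrestricted $B$ for ill-posed $A$. The penalty $R_\Sigma$ depends on $A$ and can be expensive to evaluate. The lower bounds concern the standard residual $\|Ax-y^\delta\|$; they do not apply to other modifications of it, such as Bregman iteration.

## Appendix I: Facts from convex analysis

By coercivity, $Q$ is proper, convex and lower semicontinuous, and the minimum defining it is attained when finite. We have $A^*p\in\partial R(x)$ if and only if $R(x)=Q(Ax)$ and $p\in\partial Q(Ax)$. This gives (3.1). If $R$ is two-homogeneous, then $\partial Q(tu)=t\,\partial Q(u)$ for $t>0$, and $\langle p,u\rangle=2Q(u)$ for $p\in\partial Q(u)$.

The map $T_D$ is the gradient of the conjugate of $\frac12\|D\cdot\|^2+\alpha Q$. Monotonicity of $\partial Q$ yields
$$
\|D(T_Db-T_Db')\|^2\le\langle b-b',T_Db-T_Db'\rangle,\tag{I.1}
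$$
so $T_D$ is Lipschitz with constant $\|D^{-1}\|^2$. If $u=T_Db$, then
$$
u=T_{D'}\big(b+(D'^*D'-D^*D)u\big).\tag{I.2}
$$
Consequently,
$$
\|T_{D'}b'-T_Db\|\le\|D'^{-1}\|^2\big(\|b'-b\|+\|D'^*D'-D^*D\|\,\|T_Db\|\big).\tag{I.3}
$$
In particular, $u(D)$ is locally Lipschitz in $D$.

If $f$ has an $L$-Lipschitz gradient, then
$$
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|^2.\tag{I.4}
$$
If in addition $f\ge0$ on the whole space, then $\|\nabla f\|^2\le2Lf$, so $\sqrt f$ is Lipschitz with constant $\sqrt{L/2}$.

## Appendix II: Proofs

We write $y$ for $y^\delta$.

### Proof of Proposition 3.1

The point $x$ minimizes $J_B$ if and only if $B^*r=\alpha\xi$ for $r=y-Bx$ and some $\xi\in\partial R(x)$. In that case
$$
a:=\alpha\langle\xi,x\rangle=\langle r,y-r\rangle\le\|r\|\|y\|-\|r\|^2.
$$
Hence $4a\le\|y\|^2$ and $\|r\|\le t:=\frac12\big(\|y\|+\sqrt{\|y\|^2-4a}\big)$. This gives $\|B\|\ge\alpha\|\xi\|/t$.

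Conversely, let $\xi\in\partial R(x)$ with $4a\le\|y\|^2$, and put $B=\frac{\alpha}{t\|y\|}y\xi^*$. Since $\|y\|-a/t=t$, we get $r=ty/\|y\|$ and $B^*r=\alpha\xi$. This $B$ has Hilbert–Schmidt norm $\alpha\|\xi\|/t$. $\square$

### Proof of Lemma 3.1

If $R$ is not two-homogeneous, or if $u=0$, then $M=0$ is admissible. Otherwise $\langle y,Du\rangle=\|Du\|^2+2\alpha Q(u)\ge\|Du\|^2$, so $M=uu^*/\langle y,Du\rangle$ is admissible.

Let $M$ be the derivative of $T_D$ at a point $b$. As the derivative of a Lipschitz gradient, it is self-adjoint. By (I.1),
$$
\|DMv\|^2\le\langle v,Mv\rangle\le\|(D^*)^{-1}v\|\,\|DMv\|,
$$
so $0\le M\le(D^*D)^{-1}$. For two-homogeneous $R$, differentiating $T_D(tb)=tT_Db$ gives $Mb=T_Db$. These properties pass to limits and convex combinations. In finite dimensions, every element of the Clarke Jacobian of $T_D$ at $D^*y$ is therefore admissible.

By (I.2), $u(D+E)=T_D(b(E))$ with
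$$
b(E)=(D+E)^*y-(E^*D+D^*E+E^*E)\,u(D+E).
$$
Since $u$ is locally Lipschitz, $b$ is strictly differentiable at $0$, with $b'(0)E=E^*r-D^*Eu$. Moreover,
$$
\langle w,b'(0)E\rangle=\langle rw^*-(Dw)u^*,E\rangle_{\rm HS}.
$$
The remaining claims follow from the chain rule and its non-smooth version [6, Theorems 2.3.10 and 2.6.6]. $\square$

### Proof of Theorem 3.1

After rescaling $x$, $y$ and $R$ we may assume $\|y\|=1$. All constants in this proof are absolute. Fix $n<n_*$, drop the index, and put
$$
g=u-y,\qquad y^\dagger=Ax^\dagger,\qquad \zeta=u-y^\dagger.
$$
From $\kappa\le\frac14$ we get $\|r\|\le2\kappa$, $\|w\|\le\frac{16}9\|g\|\le1$ and $\|G\|\le3\|w\|$. For $\tau\ge1$ it also follows that $\delta\le1$.

Test $J_{(D+E)A}$ with a minimizer of $J_{DA}$, and vice versa. Since $u$ is locally Lipschitz, this shows that $D\mapsto\min J_{DA}$ has gradient $-ru^*$. Therefore
$$
\nabla\Psi(D)=(Dy^\dagger-y)y^{\dagger*}+ru^*=r\zeta^*-(D\zeta)y^{\dagger*}.
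$$
By (I.3), $\nabla\Psi$ has an absolute Lipschitz constant $L$ on the ball of radius $\frac14$ around $D$. In the Hilbert–Schmidt norm,
$$
\nabla\Psi(D)=-gy^*+O(\delta+\kappa\|g\|),\qquad G=-wy^*+O(\kappa\|w\|).
$$
Admissibility implies $MD^*DM\le M$, so $\langle g,w\rangle\ge\|Dw\|^2\ge\frac9{16}\|w\|^2$. Thus
$$
\langle\nabla\Psi(D),G\rangle\ge\tfrac9{16}\|w\|^2-C(\delta+\kappa\|g\|)\|w\|\ge\tfrac12\|w\|^2
$$
if $\tau\ge16C$. For $\eta\le\min\{\frac1{12},\frac1{18L}\}$ the claim follows from (I.4). Since $\Psi\ge0$ and $\|w_n\|>\tau\delta$ for $n<n_*$, the index $n_*$ is finite if $\delta>0$. $\square$

### Proof of Theorem 4.1

Replacing $(R,\alpha)$ by $(\sigma^2R,\alpha/\sigma^2)$, we may assume $\sigma=1$ and $\alpha<\frac14$. By homogeneity, the iteration is invariant under a common scaling of $y$ and $x^\dagger$, so let $\|y\|=1$. With $e=As$ and $\varepsilon=2\delta/\rho$ we have
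$$
\|e\|=1,\qquad e\in\partial Q(e),\qquad\|y-e\|\le\varepsilon,\qquad\rho=1+O(\varepsilon).
$$
Constants depend only on $\alpha$ and $\eta$. Let $P=I-ee^*$. For an operator $D$ put
$$
\beta=\langle De,e\rangle,\quad D_\beta=P+\beta ee^*,\quad\Delta=D-D_\beta,\quad d=\|\Delta\|,\quad k=\frac\beta{\beta^2+\alpha}.
$$
Then $\langle\Delta e,e\rangle=0$, and $k=1$ at $\beta_*=\frac12+\sqrt{1/4-\alpha}$.

In Steps 1–3 we consider one update $D^+=D-\eta G$ under the assumption
$$
\tfrac12\le\beta\le2,\qquad d+\varepsilon\le\tfrac1{20}.\tag{II.1}
$$
It implies $\|D^{-1}\|^2\le5$, hence $0\le M\le5I$.

*Step 1: the weight $\beta$.* Since $ke\in\partial Q(ke)$, we have $T_{D_\beta}(\beta e)=ke$. By (I.3) and (3.1),
$$
u=ke+O(d+\varepsilon),\quad r=(1-\beta k)e+O(d+\varepsilon),\quad p=ke+O(d+\varepsilon).\tag{II.2}
$$
The identity $MD^*y=u$ now gives
$$
Me=\tfrac k\beta e+O(d+\varepsilon),\qquad w=(k-1)\tfrac k\beta e+O(d+\varepsilon).\tag{II.3}
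$$
Hence $\langle Ge,e\rangle=(k-1)\frac k\beta(1-2\beta k)+O(d+\varepsilon)$. The main term equals $(\beta-\beta_*)\mu(\beta)$ with
$$
\mu(\beta)=\frac{(\beta-1+\beta_*)(\beta^2-\alpha)}{(\beta^2+\alpha)^3}.
$$
On $[\frac12,2]$ we have $0<\mu_0\le\mu\le8$. With $q=1-\eta\mu_0$ we obtain
$$
\beta^+-\beta_*=(1-\eta\mu(\beta))(\beta-\beta_*)+O(d+\varepsilon),\qquad0\le1-\eta\mu(\beta)\le q.\tag{II.4}
$$

*Step 2: the remaining weights.* A Lipschitz estimate would let $d$ grow exponentially, so we compute its leading part. Put $\theta=(|\beta-\beta_*|+d)d+\varepsilon$, and note that
$$
(|\beta-\beta_*|+d+\varepsilon)(d+\varepsilon)=O(\theta).
$$
Let $\psi$ be the convex conjugate of
$$
\chi(v)=\tfrac12\|D_{\beta_*}v\|^2+\alpha\big(Q(e+v)-Q(e)-\langle e,v\rangle\big).
$$
The function $\chi$ is $\frac14$-strongly convex, and $\chi\ge0=\chi(0)$. So $\psi\ge0=\psi(0)$, and $\nabla\psi$ is $4$-Lipschitz. Define
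$$
b=(1-\beta_*)\Delta^*e-\Delta e,\qquad z=PMP\,\nabla\psi(b)=O(d).
$$

Let $v=u/k-e=O(d+\varepsilon)$. By homogeneity, $p/k\in\partial Q(e+v)$, which means
$$
v=\nabla\psi\big(D_{\beta_*}^2v+\alpha p/k-\alpha e\big).
$$
Here $\alpha p/k=D^*y/k-D^*D(e+v)$. We insert
$$
\begin{aligned}
D^*y&=\beta e+\Delta^*e+O(\varepsilon),\\
D^*De&=\beta^2e+\Delta e+\beta\Delta^*e+O(d^2),\\
D^*Dv&=D_{\beta_*}^2v+O(\theta),
\end{aligned}
$$
and use $\beta/k-\beta^2=\alpha$. The argument of $\nabla\psi$ becomes
$$
(1/k-\beta)\Delta^*e-\Delta e+O(\theta)=b+O(\theta).
$$
Therefore $P(u-y)=P\nabla\psi(b)+O(\theta)$.

Both $u-y$ and $w$ are $O(|\beta-\beta_*|+d+\varepsilon)$, and $PMe=O(d+\varepsilon)$ by (II.3). It follows that $Pw=z+O(\theta)$. By (II.2),
$$
G=(1-\beta k)\,ew^*-k\,(D_\beta w)e^*+O(\theta).
$$
Since $\Delta^+=\Delta-\eta\big(G-\langle Ge,e\rangle ee^*\big)$, we arrive at
$$
\Delta^+=\Delta-\eta\big((1-\beta_*)ez^*-ze^*\big)+O(\theta).
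$$
With $\lambda=1+(1-\beta_*)^2\in[1,\frac54]$, and using $z\perp e$, this yields
$$
b^+=b-\eta\lambda z+O(\theta),\qquad d^+\le d+2\eta\|z\|+O(\theta).\tag{II.5}
$$

*Step 3: the Lyapunov function.* From $0\le M\le5I$ we get $\langle\nabla\psi(b),z\rangle\ge\frac15\|z\|^2$. By (I.4) and $\eta\le\frac1{25}$,
$$
\psi(b-\eta\lambda z)\le\psi(b)-\eta\lambda\big(\tfrac15-2\eta\lambda\big)\|z\|^2\le\psi(b)-\tfrac\eta{10}\|z\|^2.
$$
No continuity of $M$ is used here. As $\sqrt\psi$ is Lipschitz, (II.5) gives
$$
\psi(b^+)+\tfrac\eta{10}\|z\|^2\le\big(\sqrt{\psi(b)}+C\theta\big)^2.
$$

Along the iteration, put
$$
S_n=\sum_{j<n}\theta_j,\qquad L_n=\Big(\psi(b_n)+\tfrac\eta{10}\sum_{j<n}\|z_j\|^2\Big)^{1/2}.
$$
Suppose that (II.1) holds for all $j<n$. Then $L_0=0$ and $L_{j+1}\le L_j+C\theta_j$, so $L_n\le CS_n$. By (II.5), $d_0=0$ and the Cauchy–Schwarz inequality,
$$
d_n\le C_1\sqrt n\,S_n.\tag{II.6}
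$$

*Step 4: induction.* Let $\Lambda=\exp\big(1+C_1\sum_{j\ge0}\sqrt j\,q^j\big)$. We claim that (II.1) and $S_n\le\Lambda n\varepsilon$ hold whenever $(n+1)^3\varepsilon\le2c$, provided $c$ is small enough. This is clear for $n=0$.

Assume the claim up to $n$, and let $(n+2)^3\varepsilon\le2c$. By (II.6), $d_j\le C_1\Lambda j^{3/2}\varepsilon$ for $j\le n$. Iterating (II.4) from $\beta_0=1$ gives, for $j\le n+1$,
$$
-C\Lambda(j+1)^{3/2}\varepsilon\le\beta_j-\beta_*\le(1-\beta_*)q^j+C\Lambda(j+1)^{3/2}\varepsilon.\tag{II.7}
$$
Using (II.6) once more in the definition of $\theta_j$, we find for $j\le n$ that
$$
S_{j+1}\le(1+a_j)S_j+\varepsilon,\qquad a_j=C_1\sqrt j\,q^j+C\Lambda(j+1)^2\varepsilon.
$$
For small $c$ we have $\sum_{j\le n}a_j\le\log\Lambda$, and so $S_{n+1}\le\Lambda(n+1)\varepsilon$. Then (II.6) and (II.7) give (II.1) at $n+1$. This proves the claim.

*Step 5: the error.* We have shown $|\beta_n-\beta_*|+d_n+\varepsilon=O(\varepsilon_n)$. By (II.2), both $u_n$ and $p_n$ equal $\rho e+O(\varepsilon_n)$. Since $A^*p_n\in\partial R(x_n)$,
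$$
\mathrm{Br}_{\xi^\dagger}(x_n,x^\dagger)\le\langle p_n-\rho e,\,u_n-\rho e\rangle=O(\varepsilon_n^2).
$$

For scalar training we also have $T_{\beta I}(\beta e)=ke$. So (II.2) and (II.3) hold with error $O(\varepsilon)$, and
$$
\operatorname{tr}G=\langle r,w\rangle-\beta\langle w,u\rangle=(\beta-\beta_*)\mu(\beta)+O(\varepsilon).
$$
Thus (II.4) holds with error $O(\varepsilon)$. For small $\varepsilon$ we get $\beta_n\in[\frac12,2]$ and $|\beta_n-\beta_*|\le q^n+C\varepsilon$ for all $n$, and we conclude as before. $\square$

### Proof of Theorem 4.2

The function $\gamma$ is the gauge of the convex, weakly compact set $[0,1]\cdot K$. Hence the minimum in (4.2) is attained when finite, and $R_\Sigma$ is convex, lower semicontinuous, coercive and two-homogeneous.

Since $\|Ax\|\le1$ on $K$, we have $R_\Sigma\ge\frac12\|A\cdot\|^2$, with equality on $\Sigma$. Therefore $A^*As\in\partial R_\Sigma(s)$ for all $s\in\Sigma$.

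Let $e=As$ and $\gamma_n=\gamma(x_n)$. Theorem 4.1 gives
$$
\tfrac12(\gamma_n-\rho)^2+\rho\big(\gamma_n-\langle Ax_n,e\rangle\big)=\mathrm{Br}_{\xi^\dagger}(x_n,x^\dagger)\le C\rho^2\varepsilon_n^2.\tag{II.8}
$$
Both terms on the left are non-negative.

For $s'\in\Sigma$ we have $\|As'-e\|^2=2-2\langle As',e\rangle$. The two monotonicity properties of $\omega$ thus imply
$$
\|s'-s\|_\circ\le\omega(\varepsilon_n)\Big(1+\frac{2-2\langle As',e\rangle}{\varepsilon_n^2}\Big).
$$
The left side is convex and continuous in $s'$, and the right side is affine and continuous. So the inequality holds for all $s'\in K$. As $x_n\in\gamma_nK$, we obtain from (II.8)
$$
\|x_n-\gamma_ns\|_\circ\le\omega(\varepsilon_n)\Big(\gamma_n+\frac{2(\gamma_n-\langle Ax_n,e\rangle)}{\varepsilon_n^2}\Big)\le C\rho\,\omega(\varepsilon_n).
$$
Finally, (II.8) also gives $\|\gamma_ns-x^\dagger\|_\circ\le C\rho\varepsilon_n\|s\|_\circ$. $\square$

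### Proof of Theorem 4.3

We have $Ax_a(t)=\sum_i(t-a_i)_+$.

*Part 1.* Let $s=\lambda x_a$ and $s'=\lambda'x_{a'}$ belong to $\Sigma$. The factors $\lambda,\lambda'$ are bounded above and away from zero in terms of $m$. On the interval $(2i\ell,(2i+1)\ell)$,
$$
A(s-s')(t)=i(\lambda-\lambda')t-\sum_{j\le i}(\lambda a_j-\lambda'a_j').
$$
The coefficients of this affine function are bounded by $C_m\|A(s-s')\|$. Taking $i=1,\dots,m$ gives $|\lambda-\lambda'|+|a-a'|\le C_m\|A(s-s')\|$, and hence
$$
\|s-s'\|_{L^1}\le C_m\|A(s-s')\|.
$$
Theorem 4.2 applies with $\omega(t)=C_mt$.

*A basic inequality for parts 2 and 3.* Define $h$ by $2mh^3=\delta^2$, and assume $h\le\ell/4$. Let $E>0$ be an upper bound for the error of the method. We may assume $E\le h/(32m)$, since otherwise both claims hold.

Let $\varphi(t)=1$ for $|t|<\frac12$, $\varphi(t)=-1$ for $\frac12\le|t|<1$, and $\varphi(t)=0$ otherwise. For $a$ in the grid $\mathcal G=\mathcal T_m\cap h\mathbb Z^m$, choose the noise
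$$
\nu_a(t)=h\sum_i\varphi\big((t-a_i)/h\big).
$$
It satisfies $\|\nu_a\|=\delta$ and $\|\nu_a\|_{L^1}=2mh^2$. Let $\hat x_a$ be the reconstruction from $Ax_a+\nu_a$, and put $f_a=A(x_a-\hat x_a)$. Then $\|f_a\|_\infty\le E$, and the residual is $\nu_a+f_a$.

For $a'\ne a$ in $\mathcal G$ we estimate
$$
\Gamma(a,a')=\langle\nu_a+f_a,\,A\hat x_{a'}-A\hat x_a\rangle=\langle\nu_a+f_a,\,(Ax_{a'}-Ax_a)+(f_a-f_{a'})\rangle
$$
term by term.

- The function $\varphi$ is orthogonal to affine functions, and $\int t_+\varphi(t)\,dt=-\frac14$. Hence $\langle\nu_a,Ax_{a'}-Ax_a\rangle=\frac{h^3}4\,\#\{i:a_i'\ne a_i\}\ge\frac{h^3}4$.
- We have $|\langle\nu_a,f_a-f_{a'}\rangle|\le4mh^2E\le\frac{h^3}8$.
- The function $t'\mapsto\int_0^1f_a(t)(t-t')_+\,dt$ has first and second derivatives bounded by $E$. So there is $b_a\in[-1,1]^m$, independent of $a'$, with $\langle f_a,Ax_{a'}-Ax_a\rangle\ge E\langle b_a,a'-a\rangle-\frac E2|a'-a|^2$.
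- We have $\langle f_a,f_a-f_{a'}\rangle\ge E(c_a-c_{a'})$, where $c_a=\|f_a\|^2/(2E)\in[0,1]$.

Together,
$$
\frac{\Gamma(a,a')}E\ge\frac{h^3}{8E}+\langle b_a,a'-a\rangle-\tfrac12|a'-a|^2+c_a-c_{a'}.\tag{II.9}
$$

*Part 2.* Optimality gives $\Gamma(a,a')\le\alpha\big(R(\hat x_{a'})-R(\hat x_a)\big)$, so $\Gamma(a,a')+\Gamma(a',a)\le0$. For $a'=a+(h,0,\dots,0)$, (II.9) then yields
$$
(b_{a'}-b_a)_1\ge\frac{h^2}{4E}-h\ge\frac{h^2}{8E}.
$$
The grid allows at least $\ell/(2h)$ consecutive steps of this kind, and $|(b_a)_1|\le1$. Hence $E\ge\ell h/32$, which is the claim.

*Part 3.* Whatever the parameter, $\hat x_a$ minimizes the residual on the convex set $\{R\le R(\hat x_a)\}$. Order $\mathcal G$ so that $R(\hat x_a)$ is non-decreasing. Then $\Gamma(a,a')\le0$ whenever $a'$ precedes $a$.

Let $\mu=\min\{1,h^3/(8E)\}$. The points $o_a=a+b_a/2$ lie in $[-1,2]^m$. Cover this cube by at most $C_m\mu^{-m/2}$ balls of radius $\sqrt\mu/2$ with centres in the cube. Fix one ball, with centre $o$, and put
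$$
\pi(a)=|a-o|^2+c_a\in[0,C_m].
$$
If $o_a$ lies in this ball and $a'$ precedes $a$, then (II.9) gives
$$
\begin{aligned}
\pi(a')-\pi(a)&=|a'-a|^2-\langle b_a,a'-a\rangle+2\langle o_a-o,a'-a\rangle+c_{a'}-c_a\\
&\ge\tfrac12|a'-a|^2-\sqrt\mu\,|a'-a|+\mu\ \ge\ \tfrac\mu2 .
\end{aligned}
$$
So each ball contains $o_a$ for at most $C_m/\mu$ grid points $a$. Therefore
$$
\big(\ell/(2h)\big)^m\le\#\mathcal G\le C_m\,\mu^{-(m+2)/2}.
$$
For small $h$ this forces $h^3/(8E)=\mu\le C_mh^{2m/(m+2)}$. Thus $E\ge c_mh^{1+4/(m+2)}$, and the claim follows from $h=(\delta^2/(2m))^{1/3}$. $\square$
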